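\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}

\title{Dynamic Potential Games with Constraints:
A Short Proof of a Corrected Equilibrium Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Zazo, Valcarcel Macua, S\'anchez-Fern\'andez and Zazo asserts
that a constrained dynamic potential game can be solved by maximizing the
discounted sum of a line integral of the players' marginal utilities. We show
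that the theorem is false as printed, and we prove a corrected version in a few
lines. We assume continuously differentiable utilities on an open convex set,
whose derivatives in each player's own action and state components form a
gradient field, and we integrate this field counting each coordinate once. If
no player can move a state component outside its own set, then every solution of
the control problem, with convergent payoffs, is an open-loop Nash equilibrium.
The proof uses no multipliers, constraint qualifications or decomposition of
the utilities, and it treats shared, private and overlapping states at once.
The condition on the dynamics is exact: whenever continuous dynamics violate
it, there are polynomial utilities of the required type for which the
unconstrained control problem has solutions and none is an equilibrium.
\end{abstract}

\section{Introduction}
\label{sec:intro}

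\IEEEPARstart{P}{otential} games replace the search for an equilibrium by the
maximization of one function \cite{Slade,MS}. The idea is attractive in
communication networks, where many users compete for power, bandwidth or
energy. Such resources often evolve over time. A user's action then affects its
future as well as its present utility, and the game becomes a family of coupled
optimal control problems. One would like to replace this family by a single
multivariate optimal control problem (MOCP).

Zazo et al.\ \cite[Theorem 1]{Zazo} stated such a reduction for
infinite-horizon games with coupled constraints, which they call dynamic
potential games (DPG). Their proof has five steps and matches the
Karush--Kuhn--Tucker (KKT) systems of the game and of the MOCP. The same method
was later applied to finite horizons in \cite{Bhatt}.

Direct arguments are known in two situations. The first is that of a state
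shared by all players. Abraham and Kulkarni \cite[Theorem 4.1]{AK} treat
finite-horizon costs that split into a common term and a state-free potential
game. Prasad and Reddy \cite[Lemma 3.6]{PR} derive a similar splitting from
conditions on the derivatives. The second situation is that of private states
with decoupled dynamics, studied by Fonseca-Morales and Hern\'andez-Lerma
\cite{FH} and by Guo and Zhang \cite[Sec.~3]{GZ} in continuous time, and by Jia
et al.\ \cite{Jia} in discrete time. These works are the closest to ours. They
assume or establish that each payoff is a potential plus a residual, and then
cancel the residual under a unilateral deviation.

It is also known that a potential at every stage need not give a potential for
a Markov game \cite{Leonardos,ZRL}. Hosseinirad et al.\
\cite[Remark 6]{Hosseinirad} observed that the linear-quadratic example of
\cite{Zazo} is potential in open loop but, in general, not under state
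feedback. The failure that we describe occurs already in open loop.

Our first contribution is a short proof of the reduction, in corrected form.
We do not prove the literal statement of \cite[Theorem 1]{Zazo}, because it is
false. We change it in three ways:
\begin{enumerate}
\item[\textit{i)}] We assume that the players' marginal utilities form a
gradient field. The proof in \cite{Zazo} uses this property, but the definition
of a DPG does not imply it.
\item[\textit{ii)}] We take the usual line integral of this field, which can
differ from the printed formula.
\item[\textit{iii)}] We require that no player can move a state component
outside its own set. We call such dynamics \emph{confined}.
\end{enumerate}
Counterexamples show that none of the three changes can be omitted. In return,
we drop all regularity conditions on the dynamics and the constraints. The
proof follows one line segment at each time step and adds the results. The
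underlying idea is the classical one of \cite{Slade,MS}. What we save is the
KKT analysis of \cite{Zazo,Bhatt}, and also the residual functions and the
separate treatment of shared and private states in the direct arguments.

Our second contribution is a converse. For continuous dynamics, the reduction
is valid for all utilities satisfying \textit{i)} and all constraints if and
only if the dynamics are confined. Thus the short proof reaches every
continuous system for which a theorem of this generality is true. We are not
aware of an earlier statement of this converse.

\textbf{Outline:} Sec.~\ref{sec:setting} fixes the model, and
Sec.~\ref{sec:static} recalls the static argument. Sec.~\ref{sec:main} proves
the corrected theorem and its converse. Sec.~\ref{sec:counter} gives the
counterexamples to the printed statement. Sec.~\ref{sec:apps} revisits the
applications in \cite{Zazo}, and Sec.~\ref{sec:conclusions} concludes. All
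references to \cite{Zazo} concern its arXiv text.

\section{Problem Setting}
\label{sec:setting}

There are $Q$ players. The state $\bx$ lies in $\X\subseteq\R^S$, and player
$i$ chooses an action $u^i\in\U^i\subseteq\R$. We write $\U=\prod_i\U^i$ and
$\bz=(\bx,\bu)\in\Z=\X\times\U$.

The utility $\pi^i(\bz,t)$ of player $i$ may depend on all actions and on the
state components $x^m$ with $m$ in a given set
$\X(i)\subseteq\{1,\dots,S\}$. These sets may overlap. A component that belongs
to none of them is added to all of them, which changes no utility. The
\emph{block} $\B_i$ of player $i$ consists of the coordinates of $\bz$ given by
$u^i$ and by $x^m$, $m\in\X(i)$. Every coordinate therefore lies in at least
one block.

Fix $\bx_0\in\X$ and maps $f(\cdot,t):\Z\to\X$ and $g(\cdot,t):\Z\to\R^C$. An
action sequence $\bu=(\bu_t)_{t\ge0}$ in $\U$ generates the trajectory
\begin{equation}
\bx_{t+1}=f(\bz_t,t),\qquad \bz_t=(\bx_t,\bu_t).
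\label{eq:dyn}
\end{equation}
The sequence is \emph{feasible} if $g(\bz_t,t)\le0$ for all $t$. For a discount
factor $0<\beta<1$, the payoff of player $i$ is
\begin{equation}
J^i(\bu)=\sum_{t=0}^\infty\beta^t\pi^i(\bz_t,t).
\label{eq:payoff}
\end{equation}
A series that does not converge stands for the upper limit of its partial sums.
A \emph{deviation} of player $i$ from a sequence is another sequence in which
the actions of all other players are unchanged.

\begin{definition}
\label{def:ne}
A feasible sequence $\bu^\star$ is an open-loop Nash equilibrium (NE) if
$J^i(\bu)\le J^i(\bu^\star)$ for every player $i$ and every feasible deviation
$\bu$ of player $i$ from $\bu^\star$.
\end{definition}

Here each sequence is evaluated along its own trajectory, as the players'
control problems require. We work under two standing assumptions.

\begin{assumption}
\label{as:smooth}
Each $\pi^i(\cdot,t)$ is continuously differentiable on $\Z$.
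\end{assumption}

\begin{assumption}
\label{as:convex}
The sets $\X$ and $\U$ are open and convex.
\end{assumption}

The set of feasible sequences need not be convex.

\section{Overview of Static Potential Games}
\label{sec:static}

Suppose for the moment that there is no state, and that some function $\Pi$
satisfies $\partial\Pi/\partial u^i=\partial\pi^i/\partial u^i$ for every $i$.
A deviation of player $i$ moves the action vector along a segment parallel to
the $i$th axis. On this segment $\Pi$ and $\pi^i$ have the same derivative, so
they have the same increment. Hence no player can gain at a maximizer of $\Pi$.
This observation goes back to Slade \cite{Slade} and to Monderer and Shapley
\cite{MS}.

In a dynamic game a deviation moves the state too. The observation survives as
long as the motion stays within the coordinates in which $\Pi$ and $\pi^i$ have
the same derivatives.

\section{Dynamic Potential Games with Confined Dynamics}
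\label{sec:main}

We first state the condition on the utilities, which is the one in
\cite[Lemma 2]{Zazo}, and the condition on the dynamics. We then introduce the
MOCP and prove the two theorems.

\begin{definition}
\label{def:cons}
The game is \emph{conservative} if there are continuously differentiable
functions $P(\cdot,t)$ on $\Z$ such that
\begin{equation}
\frac{\partial P}{\partial z^k}=\frac{\partial\pi^i}{\partial z^k}
\quad\text{for all $i$, all $k\in\B_i$ and all $t$.}
\label{eq:grad}
\end{equation}
\end{definition}

\begin{definition}
\label{def:conf}
A deviation of player $i$ is \emph{confined} if it leaves $x^m_t$ unchanged for
all $m\notin\X(i)$ and all $t$. The dynamics are \emph{confined} if every
deviation of every player, from any action sequence, is confined.
\end{definition}

There is a simple test. Suppose that, for every $i$, each component $f^m$ with
$m\notin\X(i)$ is a function only of $t$ and of coordinates outside $\B_i$.
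Then the dynamics are confined, by induction on $t$. The test is passed when
all players share the whole state, when the states are private and decoupled,
and by mixtures of the two.

In a conservative game, put $F_k=\partial\pi^i/\partial z^k$ for any $i$ with
$k\in\B_i$. By \eqref{eq:grad}, the choice of $i$ does not matter. Fix
$\ba\in\Z$ and define
\begin{equation}
\Pi(\bz,t)=\int_0^1\sum_k F_k(\boldsymbol\zeta(\lambda),t)\,
\frac{d\zeta^k}{d\lambda}\,d\lambda ,
\label{eq:line}
\end{equation}
where $\boldsymbol\zeta$ is a piecewise smooth path in $\Z$ from $\ba$ to
$\bz$. The chain rule gives $\Pi(\bz,t)=P(\bz,t)-P(\ba,t)$. So $\Pi$ does not
depend on the path, and it satisfies \eqref{eq:grad} in place of $P$. The MOCP
is
\begin{equation}
\underset{\bu\ \text{feasible}}{\text{maximize}}\quad
J(\bu)=\sum_{t=0}^\infty\beta^t\,\Pi(\bz_t,t).
\label{eq:mocp}
\end{equation}

\begin{assumption}
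\label{as:exist}
Problem \eqref{eq:mocp} has a solution $\bu^\star$ at which the series defining
$J,J^1,\dots,J^Q$ converge.
\end{assumption}

\begin{theorem}
\label{thm:main}
Let the game be conservative and let Assumptions
\ref{as:smooth}--\ref{as:exist} hold. Then no player gains by a feasible
confined deviation from $\bu^\star$. In particular, if the dynamics are
confined, then $\bu^\star$ is an NE.
\end{theorem}

\begin{IEEEproof}
Let $\bu$ be a feasible confined deviation of player $i$, and let $\bz_t$ and
$\bz_t^\star$ be the state-action pairs generated by $\bu$ and $\bu^\star$. The
segment from $\bz_t^\star$ to $\bz_t$ lies in $\Z$ and moves only coordinates
in $\B_i$. In these coordinates $\pi^i$ and $\Pi$ have the same partial
derivatives, so
\begin{equation*}
\pi^i(\bz_t,t)-\pi^i(\bz_t^\star,t)=\Pi(\bz_t,t)-\Pi(\bz_t^\star,t).
\end{equation*}
Multiply by $\beta^t$ and sum over $t$. Since $\bu$ is feasible for
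\eqref{eq:mocp},
\begin{equation*}
J^i(\bu)-J^i(\bu^\star)=J(\bu)-J(\bu^\star)\le0 .
\end{equation*}
\end{IEEEproof}

The proof applies without change to vector actions and to finite horizons. The
segment is allowed to leave the feasible set, which is why nothing is required
of $g$.

The next theorem shows that no weaker hypothesis on continuous dynamics would
suffice.

\begin{theorem}
\label{thm:converse}
Fix $\beta$, $\bx_0$, the sets $\X(i)$, open convex sets $\X$ and $\U$, and
continuous maps $f(\cdot,t)$. If the dynamics are not confined, then there is a
conservative game with these data and no inequality constraints for which
\eqref{eq:mocp} has solutions and none of them is an NE. The utilities can be
chosen polynomial in $\bz$ and zero after finitely many time steps.
\end{theorem}

\begin{IEEEproof}
We isolate one action that moves a state component outside its player's set.
We then reward that action, and let the owners of the component pay a larger
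penalty.

First, some deviation of some player $i$ changes some $x^m_s$ with
$m\notin\X(i)$. Only the actions before time $s$ affect $x^m_s$. By changing
these one at a time, we find sequences $\bar\bu$ and $\bar\bv$ that differ in a
single entry,
\begin{equation*}
\bar u^i_r=b\ne c=\bar v^i_r,\qquad r<s,
\end{equation*}
and satisfy $y:=x^m_s(\bar\bu)\ne x^m_s(\bar\bv)$. Put
\begin{equation*}
D(\bu)=\big(x^m_s(\bu)-y\big)^2
+\sum_{\substack{(j,t)\ne(i,r)\\ t<s}}\big(u^j_t-\bar u^j_t\big)^2 .
\end{equation*}
There is a $\delta$ with $0<\delta<|b-c|$ such that
\begin{equation}
|u^i_r-c|\le\delta\quad\Longrightarrow\quad D(\bu)\ge\delta^2 .
\label{eq:sep}
\end{equation}
Indeed, if $\bu$ violates \eqref{eq:sep}, then each of its actions before time
$s$ is within $\delta$ of that of $\bar\bv$, while $|x^m_s(\bu)-y|<\delta$. For
small $\delta$ this is impossible, because $x^m_s$ is a continuous function of
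these finitely many actions and $x^m_s(\bar\bv)\ne y$.

Second, define
\begin{align*}
\psi(w)&=(w-b)^2\big(\delta^2-(w-c)^2\big),\\
H(\bu)&=\psi(u^i_r)-4(b-c)^2D(\bu).
\end{align*}
If $|u^i_r-c|\le\delta$, then $\psi(u^i_r)<4(b-c)^2\delta^2$, and
\eqref{eq:sep} gives $H(\bu)<0$. If $|u^i_r-c|>\delta$, then $H(\bu)\le0$, with
equality exactly when $u^i_r=b$ and $D(\bu)=0$. So the maximizers of $H$ are
the sequences that agree with $\bar\bu$ before time $s$.

Third, each term of $H$ is a polynomial in one coordinate at one time. Hence
$H=\sum_{t\le s}\beta^t\sum_k p_{k,t}(z^k_t)$ for suitable polynomials
$p_{k,t}$. Set $p_{k,t}=0$ for $t>s$ and
\begin{equation*}
\pi^j(\bz,t)=\sum_{k\in\B_j}p_{k,t}(z^k).
\end{equation*}
This game is conservative with $P=\sum_k p_{k,t}(z^k)$, so $J$ equals $H$ up to
a constant.

Finally, take any maximizer of $H$ and let player $i$ change $u^i_r$ from $b$
to $c$. The only state term of $H$ involves $x^m$, and it is absent from $J^i$
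because $m\notin\X(i)$. The player therefore gains $\psi(c)-\psi(b)>0$.
\end{IEEEproof}

Theorem \ref{thm:converse} concerns the reduction as a general rule. For a
particular choice of utilities and constraints, the MOCP may still yield an NE
although the dynamics are not confined.

\section{The Printed Statement: Four Counterexamples}
\label{sec:counter}

\subsection{What is asserted}

In \cite[Definition 3]{Zazo}, a game is a DPG if there is a function $P$ such
that, for every $i$, every state sequence $(\bx_t)$, and all action sequences
$\bu,\bv$ that differ only for player $i$,
\begin{multline}
\sum_t\beta^t\big[\pi^i(\bx_t,\bu_t,t)-\pi^i(\bx_t,\bv_t,t)\big]\\
=\sum_t\beta^t\big[P(\bx_t,\bu_t,t)-P(\bx_t,\bv_t,t)\big].
\label{eq:dpg}
\end{multline}
The states are held fixed in this identity. Every conservative game satisfies
it term by term, by the argument of Sec.~\ref{sec:static}.

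The assertion of \cite[Theorem 1]{Zazo} is that, in a DPG, a solution of the
MOCP is an NE when the stage objective is
\begin{multline}
\Pi^\sharp(\bx,\bu,t)=\int_0^1\sum_{i}\bigg(
\sum_{m\in\X(i)}\frac{\partial\pi^i}{\partial x^m}(\boldsymbol\eta,\bu,t)
\frac{d\eta^m}{d\lambda}\\
+\frac{\partial\pi^i}{\partial u^i}(\bx,\boldsymbol\xi,t)
\frac{d\xi^i}{d\lambda}\bigg)d\lambda .
\label{eq:printed}
\end{multline}
Here $\boldsymbol\eta$ and $\boldsymbol\xi$ are paths from a base point to
$\bx$ and $\bu$. The hypotheses are twice continuously differentiable
utilities, open convex $\X$ and $\U$, continuously differentiable $f$ and $g$
with a constraint qualification, and existence of a solution of the MOCP.

All four examples below satisfy these hypotheses. Each state equation
introduces a new variable with coefficient one, and the only inequalities are
bounds on individual actions. So the gradients of the active constraints are
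linearly independent. We take $\bx_0$ and the base point to be zero.

\subsection{Confinement cannot be omitted}

\begin{example}
\label{ex:swap}
Let $Q=S=2$, $\X(i)=\{i\}$ and $\X=\U=(-1,1)^2$, with no inequality
constraints. Let
\begin{equation*}
\pi^i=2x^i-(u^i)^2,\qquad x^1_{t+1}=u^2_t,\qquad x^2_{t+1}=u^1_t .
\end{equation*}
The game is conservative, and $\Pi=\Pi^\sharp=\pi^1+\pi^2$. Hence
\begin{equation*}
J(\bu)=\sum_t\beta^t\sum_i\big(2\beta u^i_t-(u^i_t)^2\big),
\end{equation*}
whose unique maximizer is $u^i_t\equiv\beta$. But player 1 cannot affect $x^1$.
By switching to $u^1_t\equiv0$, it gains $\beta^2/(1-\beta)$.
\end{example}

This example locates the gap in the proof in \cite{Zazo}. The fourth step there
infers from optimality that no deviation increases the discounted potential
when the states are held fixed. Here the deviation does increase it. The KKT
comparison misses the problem because it imposes stationarity for player $i$
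only in the components $m\in\X(i)$. The omitted equation forces the costate of
player 1 for $x^2$ to vanish, whereas that of the MOCP does not vanish.

The example also survives other readings of the definitions. The definition of
NE in \cite{Zazo} prints the same state symbol on both sides. If both sides are
evaluated along one common state sequence, player 1 gains the same amount. If
\eqref{eq:dpg} is instead read along the generated trajectories, as in
\cite{Bhatt}, the game is still a DPG, with $P=-\sum_i(u^i)^2$. Under that
reading, maximizing the discounted sum of $P$ itself gives an NE directly from
the definition, but the line integral is a different function. Lastly, one
could admit only deviations that preserve the entire trajectory. These are
confined, so for conservative games and the objective \eqref{eq:line}, Theorem
\ref{thm:main} covers them for arbitrary dynamics.

Nor can the printed statement be rescued by choosing another objective, as a
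continuous version of matching pennies shows.

\begin{example}
\label{ex:pennies}
Let $Q=S=2$, $\X(i)=\{i\}$ and $\X=\U=\R^2$, with constraints
$0\le u^i_t\le1$. Let
\begin{equation*}
\pi^i=x^i,\qquad x^1_{t+1}=-x^2_{t+1}=(u^1_t-u^2_t)^2 .
\end{equation*}
The game is conservative, and $\Pi=\Pi^\sharp=x^1+x^2$ vanishes along every
trajectory. So every feasible sequence solves the MOCP. Yet the game has no NE.
If $u^1_0\ne u^2_0$, player 2 gains by copying $u^1_0$. If $u^1_0=u^2_0$,
player 1 gains by changing $u^1_0$.
\end{example}

\subsection{The other two changes cannot be omitted}

Condition \eqref{eq:dpg} cannot replace conservativity, even for confined
dynamics.

\begin{example}
Modify Example \ref{ex:pennies} so that there is one shared state, with
$x_{t+1}=(u^1_t-u^2_t)^2$, $\pi^1=x$ and $\pi^2=-x$. The dynamics are confined,
\eqref{eq:dpg} holds with $P=0$, and $\Pi^\sharp=0$. The payoffs are those of
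Example \ref{ex:pennies}, so there is no NE.
\end{example}

Formula \eqref{eq:printed} cannot replace \eqref{eq:line}, even for a
conservative game with confined dynamics.

\begin{example}
Let $Q=S=1$, $\X=\U=\R$, $f\equiv1$ and $\pi^1=xu-u^2$. Then $\Pi=\pi^1$, but
$\Pi^\sharp=2xu-u^2$. For $t\ge1$ the objective $\Pi^\sharp$ selects $u_t=1$,
whereas the player's unique optimum is $u_t=1/2$.
\end{example}

Formula \eqref{eq:printed} also counts a shared state component once for each
of its owners. The potentials used in the smart grid and network flow examples
of \cite{Zazo} count it only once, in agreement with \eqref{eq:line}.

\section{Communication Examples Revisited}
\label{sec:apps}

\subsection{Smart grid, network flow and multiple access}

Consider the network flow game of \cite{Zazo}, and the smart grid game in its
linear-quadratic form, where the actions are the demand mismatches. In both,
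all players share the whole state, so the dynamics are confined. Each utility
has the form $\pi^i=\varphi(\bx)+\gamma^i(u^i)$, so \eqref{eq:grad} holds with
$P=\varphi+\sum_i\gamma^i$.

In the multiple access game, user $i$ transmits with power $u^i$ over a channel
$h^i$ and obtains the rate
\begin{equation*}
R^i=\log\Big(1+\sum_j|h^j|^2u^j\Big)
-\log\Big(1+\sum_{j\ne i}|h^j|^2u^j\Big).
\end{equation*}
Its utility is $R^i+\alpha x^i$, where the battery level $x^i$ is driven by
$u^i$ alone. The dynamics are therefore confined, and \eqref{eq:grad} holds
with
\begin{equation*}
P=\log\Big(1+\sum_j|h^j|^2u^j\Big)+\alpha\sum_jx^j .
\end{equation*}
In these three games, Theorem \ref{thm:main} confirms that every solution of
the MOCP with convergent payoffs is an open-loop NE.

\subsection{Scheduling}

In the proportional fair game of \cite{Zazo}, we have $\X(i)=\{i\}$,
$\pi^i=x^i$, $0\le u^i_t\le P_{\max}$ and
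\begin{equation*}
x^i_{t+1}=(1-1/t)\,x^i_t+R^i_t/t .
\end{equation*}
We start this recursion at $t=1$, where it is first defined. Because of
interference, the dynamics are not confined, and the conclusion does fail.
Indeed, $x^i_{t+1}$ is the average of $R^i_1,\dots,R^i_t$. Up to a constant,
\begin{equation*}
J^i=\sum_{r\ge1}w_rR^i_r,\qquad w_r=\sum_{t\ge r}\frac{\beta^{t+1}}{t}>0 .
\end{equation*}
Take two users, constant unit gains and $P_{\max}=5$. Each rate is strictly
increasing in the user's own power, so the only NE uses the powers $(5,5)$ at
all times. The MOCP has $\Pi=x^1+x^2$ and maximizes the sum rate at each time.
The sum rate is $\log(121/36)$ at $(5,5)$ and $\log6$ at $(5,0)$. Since
$121/36<6$, no solution of the MOCP is an NE.

The equal rate game of \cite{Zazo} also couples the states through
interference. Theorem \ref{thm:main} does not certify its MOCP solution as an
NE, and we make no claim about its equilibria.

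\section{Conclusions}
\label{sec:conclusions}

The reduction of a constrained DPG to one control problem is false in the
generality stated in \cite{Zazo}. For conservative games with confined
dynamics, and with the usual line integral as objective, it holds under
Assumptions \ref{as:smooth}--\ref{as:exist} and follows by comparing increments
along line segments. Among continuous dynamics, the confined ones are exactly
those for which it holds for all conservative utilities and all constraints.
Before solving the MOCP, one should therefore check which state components each
player can move. Our results concern deterministic open-loop play, and they
make no claim about feedback equilibria.

\end{document}
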